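\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\minrank}{minrank}

\title{Random $L$-systems and the Frankl--Wilson exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independent sets of the generalized Johnson graph $G(n,k,L)$ are the families of $k$-subsets of $[n]$ whose pairwise intersection sizes lie in $L$. Fix $k$ and $L$ and let $n\to\infty$. Linz proved that the Lov\'asz number of this graph has order $n^{|L|}$, and used a Frankl--Wilson set $L$ to separate it from the Shannon capacity. We ask what happens for a typical $L$, and whether the Frankl--Wilson choice is the best one.

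We prove that for all but a fraction $o(1)$ of the sets $L$, as $k\to\infty$, the exponent of $n$ in the independence number is at most $\exp(O(\sqrt{\log k}))$, while the exponent in the Shannon capacity lies between $(1-o(1))k/(\log_2k)^2$ and $(1+o(1))k/\log_2k$. The last quantity is asymptotically the exponent of the best Haemers bound. To show this we determine the order of magnitude of the minrank for every $k$, every $L$ and every field. In particular, for almost all $L$ the clique and independence numbers both have exponent $k^{o(1)}$, compared with about $\sqrt k$ for the Frankl--Wilson graphs. For the Shannon capacities of the graph and its complement, we prove that no $L$ improves on the exponent $\sqrt k$ by more than a factor $O(\log k)$.
\end{abstract}

\section{Introduction}

Throughout, $n>k\ge1$ are integers and $[k]=\{1,\dots,k\}$. The letter $L$ denotes a subset of $\{0,\dots,k-1\}$, and $L^C=\{0,\dots,k-1\}\setminus L$. A family of $k$-subsets of $[n]$ is an \emph{$L$-system} if the number of points shared by any two distinct members belongs to $L$. These families are the independent sets of the following graph.

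\begin{definition}
The vertices of the \emph{generalized Johnson graph} $G(n,k,L)$ are the $k$-subsets of $[n]$. Distinct vertices $A,B$ are adjacent when $|A\cap B|\notin L$.
\end{definition}

The graph has $N=\binom nk$ vertices, and its complement is $G(n,k,L^C)$. We often work with the set of allowed distances $|A\setminus B|$, which is
\[D(L)=\{k-\ell:\ell\in L\}\subset[k].\]
The Shannon capacity of a graph is $c(G)=\sup_d\alpha(G^{\boxtimes d})^{1/d}$, where $\alpha$ is the independence number and $\boxtimes$ is the strong product. It is bounded above by the Lov\'asz number $\vartheta(G)$~\cite{Lov} and, by a theorem of Haemers~\cite{Hae}, by $\minrank_\F(G)$ for every field $\F$. We recall the definition of minrank in Section~3.

Linz~\cite{Linz} proved that for all fixed $k$ and $L$,
\begin{equation}\label{eq:linz}
\vartheta(G(n,k,L))=\Theta(n^{|L|}).
\end{equation}
He applied this to the graphs of Frankl and Wilson~\cite{FW}, where $k=p^2-1$ for a prime power $p$ and $L$ consists of the integers $\ell\not\equiv-1\pmod p$. Their capacity is $O(n^{p-1})$, so the ratio $\vartheta/c$ is $\Omega(N^{1-2/(p+1)})$. The same graphs are well known as Ramsey graphs: their clique and independence numbers both have order $n^{p-1}$, an exponent of about $\sqrt k$.

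Formula \eqref{eq:linz} depends only on the size of $L$, whereas this application uses a very special $L$. We therefore ask how $\alpha$, $c$ and the Haemers bound behave for a \emph{typical} $L$, and whether any $L$ does better than the choice of Frankl and Wilson.

We say that $L$ is \emph{$\epsilon$-random} if each of $0,\dots,k-1$ is left out of $L$ independently with probability $\epsilon$. The case $\epsilon=1/2$ is the uniform distribution. \emph{With high probability} means with probability tending to $1$ as $k\to\infty$. Once $k$ and $L$ are chosen they stay fixed. Estimates such as $O(n^r)$ and $\Omega(N^r)$ then refer to $n\to\infty$, with constants that may depend on $k$.

Our first main result bounds the independence number.

\begin{theorem}\label{thm:alpha}
Let $L$ be $\epsilon$-random, where $0<\epsilon<1$ may depend on $k$. With high probability,
\[\alpha(G(n,k,L))=O(n^r),\qquad\text{where}\quad r=\epsilon^{-1}\exp\big(3\sqrt{\log_2k}\big).\]
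\end{theorem}

A standard construction gives a lower bound. If $L$ contains $s$ consecutive integers $a,\dots,a+s-1$, take a Reed--Solomon code of length $k-a$ and dimension $s$ and add $a$ common points. This is an $L$-system of size $\Omega(n^s)$, and one can always take $s\ge|L|/(|L^C|+1)$. Hence, if $\epsilon\le1/2$ and $\epsilon k\to\infty$, then with high probability the exponent of $\alpha$ is $\epsilon^{-1}k^{o(1)}$. Up to the factor $k^{o(1)}$, forbidding random intersection sizes is thus as effective as forbidding any other set of equally many sizes.

For comparison, the general bounds of Deza, Erd\H{o}s and Frankl~\cite{DEF} and of Ray-Chaudhuri and Wilson~\cite{RCW} have exponent $|L|$, which is about $(1-\epsilon)k$. Frankl and F\"uredi~\cite{FF} found the exponent when $|L^C|=1$. In general it is hard to compute. Every rational number at least $1$ occurs~\cite{Fra}, Kupavskii and Terekhov~\cite{KT} describe it in terms of entropy functions, and it can depend on non-Shannon information inequalities~\cite{ST}. We refer to~\cite{Kup} for a survey. We are not aware of earlier work on random $L$.

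Our second main result shows that the capacity is typically on a different scale from both $\alpha$ and $\vartheta$.

\begin{theorem}\label{thm:cap}
Fix $0<\epsilon<1$ and $\delta>0$, let $L$ be $\epsilon$-random, and put $\lambda=\log_{1/\epsilon}k$. With high probability, $G=G(n,k,L)$ has the following properties.
\begin{enumerate}
\item $c(G)=\Omega\big(n^{(1-\delta)k/\lambda^2}\big)$.
\item The minimum of $\minrank_\F(G)$ over all fields is $\Theta(n^d)$, for an integer $d$ with $|d-k/\lambda|\le\delta k/\lambda$. In particular, $c(G)=O\big(n^{(1+\delta)k/\lambda}\big)$.
\end{enumerate}
\end{theorem}

For almost all $L$, then, the exponents of $\alpha$, $c$ and $\vartheta$ are $k^{o(1)}$, $k/(\log k)^{\Theta(1)}$ and $(1/2+o(1))k$. This differs from the expected behaviour of ordinary random graphs, for which Alon~\cite{Alon} conjectured that $c$ and $\alpha$ have the same order. Together with \eqref{eq:linz}, Theorem~\ref{thm:cap} shows that the gap found by Linz is typical among dense sets $L$.

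\begin{corollary}\label{cor:gap}
Fix $0<\epsilon<1$ and $\delta>0$. If $L$ is $\epsilon$-random, then with high probability $G=G(n,k,L)$ satisfies $\vartheta(G)/c(G)=\Omega(N^{1-\epsilon-\delta})$.
\end{corollary}

The proof of Theorem~\ref{thm:cap}(2) uses a counterpart of \eqref{eq:linz} for the Haemers bound, valid for every $L$. For $x\in\{0,1\}^k$ let $|x|$ be the number of ones, and let $\one$ be the all-ones vector. Define $d_\F(k,L)$ to be the least degree of a polynomial $f\in\F[x_1,\dots,x_k]$, not necessarily symmetric, such that
\begin{equation}\label{eq:sep}
f(\one)\ne0,\qquad f(x)=0\ \text{ for all }x\in\{0,1\}^k\text{ with }|x|\in L.
\end{equation}

\begin{theorem}\label{thm:minrank}
For every $k$, every $L$ and every field $\F$, we have $d_\F(k,L)+d_\F(k,L^C)=k$ and
\[\minrank_\F(G(n,k,L))=\Theta\big(n^{d_\F(k,L)}\big),\]
with constants independent of $\F$. If the characteristic is $0$ or exceeds $k$, then $d_\F(k,L)=|L|$.
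\end{theorem}

The upper bound here is the usual polynomial method, which was applied to the minrank of generalized Johnson graphs in~\cite{LS,Hav}. The point of the theorem is that this method always gives the right order.

Finally, we return to the exponent $\sqrt k$. Gopalan~\cite{Gop} showed that Ramsey constructions certified by symmetric polynomials in $k$ variables need degree $\Omega(\sqrt k)$. Our third main result shows that this barrier does not apply to the graphs themselves, but that up to a logarithm it does apply to their capacities.

\begin{theorem}\label{thm:ramsey}
Let $G=G(n,k,L)$ and let $G^c$ be its complement.
\begin{enumerate}
\item For all but a fraction $o(1)$ of the sets $L$, as $k\to\infty$, both $\alpha(G)$ and $\alpha(G^c)$ are $O(n^r)$ with $r=2\exp(3\sqrt{\log_2k})$.
\item For every $n$, $k$ and $L$, and all positive integers $a,b$ with $ab\le k$,
\[c(G)\ge\lfloor n/k\rfloor^{a/(1+\log_2a)}\qquad\text{or}\qquad c(G^c)\ge\lfloor n/k\rfloor^{b/(1+\log_2b)}.\]
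\end{enumerate}
\end{theorem}

Part (1) is Theorem~\ref{thm:alpha} with $\epsilon=1/2$, applied to $L$ and to $L^C$. It concerns the exponent for fixed $k$. The implied constant grows rapidly with $k$, so it does not improve on the Frankl--Wilson bound as a function of $N$. Part (2), with $a=b=\lfloor\sqrt k\rfloor$, shows that one of the two capacities always has exponent at least $(2-o(1))\sqrt k/\log_2k$. Any upper bound on $\alpha$ that is submultiplicative under strong products also bounds $c$, so no such bound can prove part (1).

We prove Theorem~\ref{thm:alpha} in Section 2. Section 3 treats the minrank, and Section 4 contains the lower bounds on the capacity.

\section{The independence number for random $L$}

\subsection{Background on intersection structures}

We use the following form of the delta-system method; see also~\cite{Kup}.

\begin{theorem}[F\"uredi~\cite{Fur}]\label{thm:furedi}
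For each $k$ there is $\gamma_k>0$ with the following property. For every family $\cF$ of $k$-subsets of $[n]$ there are a subfamily $\cF^*$ with $|\cF^*|\ge\gamma_k|\cF|$, a partition $[n]=V_1\cup\dots\cup V_k$, and a family $\cJ\subset2^{[k]}$ closed under intersections, such that every $F\in\cF^*$ meets each $V_i$ in one point and satisfies
\[\cJ=\big\{\{i:F\cap F'\cap V_i\ne\emptyset\}:F'\in\cF^*\setminus\{F\}\big\}.\]
\end{theorem}

In a list of sets, a point is \emph{private} to one of them if it lies in that set and in no other. The next lemma is a standard consequence of Theorem~\ref{thm:furedi}.

\begin{lemma}\label{lem:private}
Let $r$ be a positive integer, and suppose that $\alpha(G(n,k,L))>n^r/\gamma_k$ for some $n$. Then there are sets $H_1,\dots,H_r\subset[k]$, each with a private point, such that the union of any nonempty subfamily has size in $D(L)$.
\end{lemma}

\begin{proof}
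Apply Theorem~\ref{thm:furedi} to a largest $L$-system. Then $|\cF^*|>n^r$, and every member of $\cJ$ has size in $L$. If $R\subset[k]$ and $|R|\le r$, two members of $\cF^*$ agree on all the parts $V_i$ with $i\in R$, so $R$ is contained in a member of $\cJ$. Since $[k]\notin\cJ$, there is a minimal set $R$ contained in no member of $\cJ$, and $|R|>r$.

For $i\in R$ choose $J_i\in\cJ$ containing $R\setminus\{i\}$, and put $H_i=[k]\setminus J_i$. The point $i$ is private to $H_i$. A nonempty union of these sets is the complement of a member of $\cJ$, so its size lies in $D(L)$. Keep any $r$ of the sets.
\end{proof}

\subsection{Finding a sparse cube among the distances}

There are too many systems $H_1,\dots,H_r$ for a union bound. Instead we find, among their union sizes, a large set with a short description. This strategy is familiar from random Cayley graphs~\cite{Gre} and from Hilbert cubes in random sets~\cite{CFS}. Here the sets $H_i$ overlap, so we need nonlinear cubes.

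\begin{definition}
Given $k$, a \emph{$t$-cube with $s$ terms} is the set of values on $\{0,1\}^t$ of a multilinear polynomial $\phi\in\mathbb Z[x_1,\dots,x_t]$ that is injective on $\{0,1\}^t$ and has at most $s$ nonzero coefficients, all of absolute value at most $k$.
\end{definition}

For the rest of this section, put
\[\Delta=\lceil2\log_2k\rceil,\qquad\eta=1/\Delta,\qquad s=\big\lfloor\exp\big(2\sqrt{\log_2k}\big)\big\rfloor.\]
The following theorem holds for every $L$. Note that $s$ does not depend on $t$.

\begin{theorem}\label{thm:cube}
Let $k$ be sufficiently large, let $t\ge1$, and put $r=2^{t+5}\Delta^5$. If $\alpha(G(n,k,L))>n^r/\gamma_k$ for some $n$, then $D(L)$ contains a $t$-cube with $s$ terms.
\end{theorem}

\begin{proof}
Take $H_1,\dots,H_r$ from Lemma~\ref{lem:private}. Their private points show that $r\le k$, so $t\le\Delta/2$. We first use random restrictions to pass to sets that are nearly disjoint and nearly equal in size.

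\begin{claim}\label{clm:clean}
There are a nonempty union $U$ of some of the $H_i$, a set $I\subset[r]$ of size $M\ge2^{t+3}\Delta$, and a real number $\sigma\ge1$, such that the sets $P_i=H_i\setminus U$, $i\in I$, have the following properties.
\begin{enumerate}
\item[(a)] Every point lies in fewer than $\Delta$ of them.
\item[(b)] Each has size at most $(1+\eta)\sigma$.
\item[(c)] Each has at least $(1-\eta)\sigma$ private points in this list.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:clean}]
Choose $I_0\subset[r]$ uniformly at random and let $U=\bigcup_{i\in I_0}H_i$. With probability at least $1-k2^{-\Delta}\ge1-1/k$, the set $U$ contains every point that lies in $\Delta$ or more of the $H_i$. With probability at least $1/2-2^{-r}$, we have $1\le|I_0|\le r/2$. Fix $I_0$ with both properties. The sets $P_i$ with $i\notin I_0$ satisfy (a), and they are nonempty because $H_i$ has a private point.

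For large $k$, the interval $[1,k]$ is covered by at most $1+(\Delta+1)\ln k\le\Delta^2/2$ intervals of the form $[\sigma,(1+\eta)\sigma]$ with $\sigma\ge1$. Hence there are such a $\sigma$ and a set $I_1\subset[r]\setminus I_0$ of size at least $r/\Delta^2$ with $\sigma\le|P_i|\le(1+\eta)\sigma$ for all $i\in I_1$.

Keep each index of $I_1$ independently with probability $1/(2\Delta^2)$. Given that $i$ is kept, a fixed point of $P_i$ lies in another kept set with probability at most $\eta/2$, by (a). By Markov's inequality, with conditional probability at least $1/2$ this happens to at most $\eta|P_i|$ points of $P_i$. Let $I$ consist of the kept indices with this property. They satisfy (c), and the expected size of $I$ is at least $r/(4\Delta^4)=2^{t+3}\Delta$.
\end{proof}

Next we merge these sets into blocks of geometrically increasing size. Put $\kappa=(1+\eta)/(1-\eta)$ and $S_0=0$. For $j\in[t]$, let $b_j$ be the least integer greater than $\kappa S_{j-1}$, and let $S_j=S_{j-1}+b_j$. Then $S_j+1\le(1+\kappa)(S_{j-1}+1)$. Since $\eta t\le1/2$, it follows that
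\begin{equation}\label{eq:bj}
b_j\le S_j\le(1+\kappa)^j=2^j(1-\eta)^{-j}\le2^{j+1}.
\end{equation}
In particular $S_t\le M$. Choose disjoint sets $B_1,\dots,B_t\subset I$ with $|B_j|=b_j$ uniformly at random, and put $W_j=\bigcup_{i\in B_j}P_i$. Define
\[\phi(x)=|U|+\sum_{\emptyset\ne T\subset[t]}(-1)^{|T|-1}\Big|\bigcap_{j\in T}W_j\Big|\prod_{j\in T}x_j.\]
The coefficients have absolute value at most $k$. By inclusion--exclusion, for $x\in\{0,1\}^t$ we have
\[\phi(x)=\Big|U\cup\bigcup_{j:\,x_j=1}W_j\Big|.\]
This is the size of a nonempty union of the $H_i$, so it belongs to $D(L)$. The next two claims show that, for some choice of the blocks, these values form the required cube.

\begin{claim}\label{clm:inj}
For every choice of the blocks, $\phi$ is injective on $\{0,1\}^t$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:inj}]
Let $j$ be the last coordinate in which $x$ and $y$ differ, say $x_j=1$ and $y_j=0$. Let $V$ be the union of $U$ and the sets $W_h$ with $h>j$ and $x_h=1$. The private points of the sets $P_i$ with $i\in B_j$ lie outside $V$. By (c), the choice of $b_j$, and (b),
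\[\phi(x)\ge|V|+b_j(1-\eta)\sigma>|V|+S_{j-1}(1+\eta)\sigma\ge\phi(y).\qedhere\]
\end{proof}

\begin{claim}\label{clm:sparse}
The expected number of nonzero coefficients of $\phi$ is at most $\exp(2\sqrt{\log_2k})$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:sparse}]
Fix a nonempty $T\subset[t]$. If a point lies in $\bigcap_{j\in T}W_j$, then there are distinct indices $i_j\in B_j$, $j\in T$, such that every $P_{i_j}$ contains it. By (a), there are at most $k\Delta^{|T|}$ choices for the point and the indices. Given distinct indices satisfy $i_j\in B_j$ for all $j\in T$ with probability
\[\frac{\prod_{j\in T}b_j}{M(M-1)\cdots(M-|T|+1)}\le\prod_{j\in T}\frac{2b_j}M.\]
By \eqref{eq:bj} and $M\ge2^{t+3}\Delta$, the coefficient of $\prod_{j\in T}x_j$ is therefore nonzero with probability at most
\[\min\Big\{1,\ k\prod_{j\in T}2^{-(t+1-j)}\Big\}.\]
This bound holds trivially for $T=\emptyset$. For $0<\beta\le1$ and $y\ge0$ we have $\min\{1,y\}\le y^\beta$. Summing over $T$, the expectation is at most
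\[k^\beta\prod_{i\ge1}(1+2^{-\beta i})\le\exp\Big(\beta\ln k+\frac1{2^\beta-1}\Big)\le\exp\Big(\beta\ln k+\frac1{\beta\ln2}\Big).\]
Taking $\beta=(\ln2\cdot\ln k)^{-1/2}$ proves the claim.
\end{proof}

Some choice of the blocks thus gives at most $s$ nonzero coefficients, which completes the proof of Theorem~\ref{thm:cube}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
Let $t$ be the least integer with $\epsilon2^t\ge4s\ln k$, and put $r_0=2^{t+5}\Delta^5$. For large $k$,
\[r_0\le256\,\epsilon^{-1}\Delta^5s\ln k\le\epsilon^{-1}\exp\big(3\sqrt{\log_2k}\big).\]
If $r_0\ge k$, the theorem follows from $\alpha\le n^k$. Otherwise $2^t\le k$, and the number of $t$-cubes with $s$ terms is at most $(2^t(2k+1))^s\le k^{3s}$. Each has $2^t$ elements, so it lies in $D(L)$ with probability at most $(1-\epsilon)^{2^t}\le k^{-4s}$. With probability at least $1-k^{-s}$, the set $D(L)$ contains none of them. Theorem~\ref{thm:cube} then gives $\alpha(G(n,k,L))\le n^{r_0}/\gamma_k$ for all $n$.
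\end{proof}

The proof has only $k^{3s}=\exp(k^{o(1)})$ cubes to avoid. The method of conditional expectations therefore finds a set $L$ as in Theorem~\ref{thm:ramsey}(1) deterministically in time $\exp(k^{o(1)})$.

We have not determined the typical exponent beyond a factor $k^{o(1)}$. For $\epsilon=1/2$, the longest run of consecutive integers in $L$ gives the lower bound $(1-o(1))\log_2k$. It would be interesting to know whether the exponent is $O(\log k)$.

\section{The minrank of generalized Johnson graphs}

\subsection{The order of magnitude for every $L$}

For a graph $G$ on $N$ vertices, $\minrank_\F(G)$ is the least rank of an $N\times N$ matrix over $\F$ that has nonzero diagonal entries and vanishes at all pairs of distinct nonadjacent vertices. The entrywise product of such matrices for $G$ and $G^c$ is diagonal and invertible. This gives the inequality~\cite{Pee}
\begin{equation}\label{eq:prod}
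\minrank_\F(G)\cdot\minrank_\F(G^c)\ge N.
\end{equation}
We combine it with the duality of Reed--Muller codes, in a form that holds over any field.

\begin{proof}[Proof of Theorem~\ref{thm:minrank}]
Put $d=d_\F(k,L)$ and $d'=d_\F(k,L^C)$. Both are at most $k$, as the polynomial $x_1\cdots x_k$ shows. Let $f$ satisfy \eqref{eq:sep} and have degree $d$. For $k$-sets $A=\{a_1<\dots<a_k\}$ and $B$, put
\[M_{A,B}=f(1_B(a_1),\dots,1_B(a_k)).\]
Then $M_{A,A}\ne0$, and $M_{A,B}=0$ when $|A\cap B|\in L$. Each row is a polynomial of degree at most $d$ in the indicator vector $1_B$. Hence
\begin{equation}\label{eq:upper}
\minrank_\F(G(n,k,L))\le\sum_{i\le d}\binom ni,\qquad\minrank_\F(G(n,k,L^C))\le\sum_{i\le d'}\binom ni,
\end{equation}
where the second bound follows by symmetry. Comparing with \eqref{eq:prod} as $n\to\infty$ gives $d+d'\ge k$.

We now show that $d'\le k-d$, and may assume $d\ge1$. Every polynomial of degree less than $d$ that vanishes on $X=\{x\in\{0,1\}^k:|x|\in L\}$ also vanishes at $\one$. On such degrees, evaluation at $\one$ is therefore a linear combination of evaluations at points of $X$. In other words, there is a function $h:\{0,1\}^k\to\F$, supported on $X\cup\{\one\}$, with $h(\one)=1$ and
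\[\sum_xh(x)u(x)=0\qquad\text{whenever }\deg u<d.\]
Let $g$ be the multilinear polynomial with $g(x)=(-1)^{|x|}h(x)$ on $\{0,1\}^k$. By M\"obius inversion, its coefficient of $\prod_{i\in S}x_i$ is
\[\sum_{T\subset S}(-1)^{|S|-|T|}g(1_T)=(-1)^{|S|}\sum_xh(x)\prod_{i\notin S}(1-x_i).\]
This is zero when $k-|S|<d$, so $\deg g\le k-d$. Also $g(\one)\ne0$, and $g(x)=0$ when $|x|\in L^C$. Thus $d+d'=k$. Now \eqref{eq:prod} and \eqref{eq:upper} give
\[\binom nk\Big/\sum_{i\le k-d}\binom ni\le\minrank_\F(G(n,k,L))\le\sum_{i\le d}\binom ni.\]

Finally, if the characteristic is $0$ or exceeds $k$, then $\prod_{\ell\in L}(x_1+\dots+x_k-\ell)$ satisfies \eqref{eq:sep}. Hence $d\le|L|$, and likewise $d'\le k-|L|$. Both must be equalities.
\end{proof}

By Theorem~\ref{thm:minrank}, for any one field the average of $d_\F(k,L)$ over all $L$ is exactly $k/2$. The field in Theorem~\ref{thm:cap}(2) must therefore be chosen after $L$.

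\subsection{The best field for random $L$}

The system \eqref{eq:sep} is linear, so $d_\F(k,L)$ depends only on the characteristic $p$ of $\F$. We denote it by $d_p(k,L)$. For a prime $p\le k$, let $P$ be the largest power of $p$ not exceeding $k+1$, and put
\[k_p=P\lfloor(k+1)/P\rfloor-1.\]
Then $k/2\le k_p\le k$ and $k_p>k-P$. All base-$p$ digits of $k_p$ except possibly the leading one equal $p-1$. By Lucas' theorem, none of the numbers $\binom{k_p}i$ with $0\le i\le k_p$ is divisible by $p$. This allows the usual symmetrization argument to be carried out in characteristic $p$.

\begin{lemma}\label{lem:residues}
Let $p\le k$ be prime and let $q\ge1$ be a power of $p$. If the set $\{j\ge1:jq\le k_p,\ jq\in D(L)\}$ meets $v$ residue classes modulo $p$, then $d_p(k,L)\ge qv$.
\end{lemma}

\begin{proof}
Let $f$ satisfy \eqref{eq:sep} over $\F_p$ and have degree $d=d_p(k,L)$. Since $v\le p$, we may assume $d<pq$. Write $m=k_p$, and let $F(y)$ be the multilinear form of $f(1-y_1,\dots,1-y_m,1,\dots,1)$. Then $F(0)\ne0$, and $F(y)=0$ for $y\in\{0,1\}^m$ with $|y|\in D(L)$.

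The sum of a multilinear monomial of degree $i$ over all $y$ with $|y|=z$ is $\binom mz\binom zi/\binom mi$. Hence there are $c_i\in\F_p$ such that
\[g(z):=\binom mz^{-1}\sum_{|y|=z}F(y)=\sum_{i\le d}c_i\binom zi\qquad(0\le z\le m).\]
By Lucas' theorem, $g(jq)=\sum_{i\le d/q}c_{iq}\binom ji$. As $d/q<p$, the right side is a polynomial in $j$ over $\F_p$ of degree at most $d/q$. It is nonzero at $j=0$ and has at least $v$ roots. Thus $v\le d/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(2)]
Put $Q=k/\lambda$, and recall that $\epsilon^\lambda=1/k$. By Theorem~\ref{thm:minrank}, it suffices to show for each fixed $0<\delta<1/2$ that, with high probability,
\[(1-\delta)^2Q\le\min_\F d_\F(k,L)\le(1+2\delta)Q.\]

We begin with the upper bound. The interval $[(1+\delta)Q,(1+2\delta)Q]$ contains $k^{1-o(1)}$ primes. Each has at most $\lambda/(1+\delta)$ multiples in $[k]$, so with probability at least $k^{-1/(1+\delta)}$ none of its multiples lies in $D(L)$. These events are independent, because the product of two such primes exceeds $k$. With high probability one of them occurs, for a prime $p$ say. Then $1-(k-x_1-\dots-x_k)^{p-1}$ satisfies \eqref{eq:sep} over $\F_p$, and so $d_p(k,L)<p$.

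We turn to the lower bound. If the characteristic is $0$ or exceeds $k$, then $d_\F(k,L)=|L|$, which exceeds $Q$ with high probability. For a prime $p\le k$, let $q\ge1$ be the largest power of $p$ with $q\le(1-\delta)Q$, and put
\[K=\lfloor k_p/q\rfloor,\qquad u=(1-\delta)^2Q/q.\]
The maximality of $q$ gives $u<(1-\delta)p$. Uniformly in $p$, we have $K\ge\lfloor\lambda/2\rfloor\to\infty$ and $u/K\le Q/(k/2-Q)\to0$.

Let $E_p$ be the event that $d_p(k,L)<(1-\delta)^2Q$. If $E_p$ occurs, Lemma~\ref{lem:residues} shows that $\{j\in[K]:jq\in D(L)\}$ meets fewer than $u$ residue classes modulo $p$. There are at most $\sum_{i<u}\binom Ki=e^{o(K)}$ choices for these classes, and together they contain at most $u(K/p+1)$ elements of $[K]$. Every other $j\in[K]$ has $jq\notin D(L)$. Therefore, uniformly in $p$,
\begin{equation}\label{eq:Ep}
\Pr(E_p)\le\epsilon^{K(1-u/p-o(1))},\qquad\text{and}\qquad1-u/p>\delta.
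\end{equation}
We sum \eqref{eq:Ep} over four groups of primes.
\begin{enumerate}
\item Suppose $q\le\delta Q/4$. Then $K\ge(2/\delta-o(1))\lambda$, so $\Pr(E_p)\le k^{-2+o(1)}$. There are at most $k$ such primes.
\item Suppose $q>\delta Q/4$ and $p\le\ln k$. Then $\Pr(E_p)\le k^{-\delta/2+o(1)}$, and there are at most $\ln k$ such primes.
\item Suppose $q>\delta Q/4$, $p>\ln k$ and $q=p$. Then $u<4/\delta$, so $u/p=o(1)$. Also $p^2>k+1$, so $k_p>k-p\ge k-Q$. Hence $\Pr(E_p)\le k^{-1/(1-\delta)+o(1)}$. There are at most $k$ such primes.
\item Suppose $q>\delta Q/4$, $p>\ln k$ and $q\ge p^2$. Again $u/p=o(1)$, and $k_p\ge k/2$ gives $\Pr(E_p)\le k^{-1/(2(1-\delta))+o(1)}$. There are at most $\sqrt k$ such primes.
\end{enumerate}
For large $k$ these groups cover all primes $p\le k$, and each contributes $o(1)$. So with high probability no $E_p$ occurs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
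With high probability $|L|\ge(1-\epsilon-\delta/2)k$ and, by Theorem~\ref{thm:cap}(2), $c(G)=O(n^{\delta k/2})$. Now use \eqref{eq:linz} and $N=\Theta(n^k)$.
\end{proof}

\section{Constructions of large independent sets in strong powers}

Lower bounds on the capacity often come from writing the same message in several coordinates, as in the bound $\alpha(G\boxtimes G^c)\ge N$; see~\cite{Lov,AO,Alon}. We write it at a different scale in each coordinate.

\begin{lemma}\label{lem:dilate}
Let $m$ be a positive integer and let $W$ be a set of positive integers with $wm\le k$ for all $w\in W$. Suppose that for each $j\in[m]$ there is $w\in W$ with $wj\in D(L)$. Then
\[c(G(n,k,L))\ge\lfloor n/k\rfloor^{m/|W|}.\]
\end{lemma}

\begin{proof}
Put $q=\lfloor n/k\rfloor$ and regard $[k]\times[q]$ as a subset of $[n]$. A word $y\in[q]^k$ then corresponds to the $k$-set $\{(i,y_i):i\in[k]\}$, and $|A\setminus B|$ is the Hamming distance between the words of $A$ and $B$. For $x\in[q]^m$ and $w\in W$, form $A_w(x)$ by repeating each letter of $x$ exactly $w$ times and appending $k-wm$ ones.

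Let $x\ne x'$ have Hamming distance $j$. Then $A_w(x)$ and $A_w(x')$ have distance $wj$, so for some $w\in W$ they are distinct and nonadjacent. Hence the $q^m$ tuples $(A_w(x))_{w\in W}$ form an independent set in $G(n,k,L)^{\boxtimes|W|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(1)]
Put $d=\lceil\lambda\rceil$, $m=\lfloor k/d\rfloor$ and $W=[d]$. For a given $j\in[m]$, the probability that none of $j,2j,\dots,dj$ lies in $D(L)$ is $\epsilon^d\le1/k$. So the hypothesis of Lemma~\ref{lem:dilate} holds with probability at least $1-m/k\ge1-1/d$. The resulting exponent is $m/d=(1-o(1))k/\lambda^2$.
\end{proof}

For arbitrary $L$, the two factors of the product $wj$ can exchange roles. The minimax theorem then supplies a short list of scales for one of $L$ and $L^C$.

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}(2)]
Consider the zero-sum game in which one player chooses $x\in[b]$, the other chooses $y\in[a]$, and the first player wins if $xy\in D(L)$. Note that $xy\le k$ and $D(L^C)=[k]\setminus D(L)$.

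Suppose the value of the game is at least $1/2$. Then there is a distribution on $[b]$ such that $\Pr_x(xy\in D(L))\ge1/2$ for every $y\in[a]$. Let $W$ consist of $d=1+\lfloor\log_2a\rfloor$ independent samples from it. The probability that some $y\in[a]$ has $xy\notin D(L)$ for all $x\in W$ is at most $a2^{-d}<1$. Thus some $W$ with $|W|\le1+\log_2a$ satisfies the hypothesis of Lemma~\ref{lem:dilate} with $m=a$. This gives the first alternative.

Suppose instead that the value is less than $1/2$. By the minimax theorem, there is a distribution on $[a]$ such that $\Pr_y(xy\in D(L^C))>1/2$ for every $x\in[b]$. The same sampling argument, applied to $L^C$ with $m=b$, gives the second alternative.
\end{proof}

Theorem~\ref{thm:ramsey}(2) is sharp up to the logarithms throughout its range. Indeed, for a prime $p\le k$, let $D(L)$ consist of the integers in $[k]$ not divisible by $p$. Then $d_p(k,L)\le p-1$ and $|L^C|=\lfloor k/p\rfloor$. By Theorem~\ref{thm:minrank}, $c(G)=O(n^{p-1})$ and $c(G^c)=O(n^{\lfloor k/p\rfloor})$.

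Since Theorem~\ref{thm:ramsey}(2) holds for all $n$, it also applies when $k$ grows with $n$. Take $a=b=\lfloor\sqrt k\rfloor$. For $n\ge2k$ we have $2^k\le N\le(en/k)^k$, and so every generalized Johnson graph with $n\ge2k$ and $N$ large satisfies
\[\max\{c(G),c(G^c)\}\ge\exp\Big(c_0\frac{\sqrt{\log N}}{\log\log N}\Big)\]
for an absolute constant $c_0>0$. Alon~\cite{Alon} disproved Shannon's additivity conjecture using generalized Johnson graphs for which this maximum is $\exp(O(\sqrt{\log N\log\log N}))$. Within this class of graphs, his bound is therefore optimal up to a power of $\log\log N$ in the exponent.

Finally, the bounds of Theorem~\ref{thm:cap} on the typical exponent of the capacity differ by a factor of about $\lambda$, and we have not closed this gap. By Theorem~\ref{thm:cap}(2), the Haemers bound cannot narrow it over any field.

\end{document}
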